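# Tight Bounds on the Price of Assigning Impressions Online in Lopsided Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many more random impressions an online algorithm needs than an offline one to give each of $n$ advertisers a target number of impressions. The impressions are drawn independently from one side of an arbitrary bipartite graph. For constant targets, the Water-Level method of Charles, Chickering, Devanur, Jain and Sanghi loses a factor $O(\log n)$. We show that the best possible factor is $\Theta(\log\log n)$. The lower bound holds even if the graph is known. The algorithm does not know the graph, but it stores samples. For equal constant targets we also show that no potential function brings Water-Level close to this bound: when the graph is unknown and tie-breaking does not look at the impression, its best factor is $\Theta(\log n/\log\log n)$. Finally, we find the best factor when the graph is known and impressions are served from at most $r$ successive fractional matchings. All three results extend to larger equal targets and remain tight up to absolute constants.

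**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Bipartite Matching, Display Advertising, Online Algorithms, Lower Bounds, Coupon Collecting

## 1. INTRODUCTION

A publisher who sells guaranteed display ads must complete every campaign, and must assign each page view as it arrives. Charles et al. [3] model this by a bipartite graph $G=(A,I,E)$ of advertisers and impressions, where $I$ is too large to store but can be sampled. One could draw samples and then compute a matching on them. They instead assign each sample immediately, by a rule called WATER-LEVEL, and prove that this meets every advertiser's target about as quickly as following a fixed matching of $G$. In this paper we ask how much is lost against the option they set aside, matching the samples in hindsight, and how much of the loss can be avoided.

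Let $n=|A|\ge2$, and assume that every advertiser has a neighbor. Advertiser $a$ has an integer *target* $k_a\ge1$. Samples are independent and uniform in $I$. Each sample reveals its neighbors and can be given to at most one of them. The *completion problem* is to meet all the targets using few samples. We compare two quantities.

- OFF is the least $m$ such that, with probability at least $1/2$, $m$ samples admit an assignment that meets all targets.
- ALG, for a possibly randomized online algorithm, is the least $m$ such that, with probability at least $1/2$, the algorithm has met all targets after $m$ samples.

Clearly $\mathrm{ALG}\ge\mathrm{OFF}$. We call $\mathrm{ALG}/\mathrm{OFF}$ the *ratio*. Replicating every impression the same number of times changes neither quantity, so all our examples can be made arbitrarily lopsided. Throughout, we write

$$\kappa=\min_a k_a,\qquad \Lambda=1+\frac{\ln n}{\kappa}.$$

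The argument of [3] gives ratio $O(\Lambda)$; we recall it for equal targets in Section 4.2. Our first theorem says that this can be improved exponentially, and no further.

**THEOREM 1.** *(a) There is an online algorithm that is not given $G$ and has ratio $O(1+\ln\Lambda)$ for all graphs and targets.*

*(b) For all $n\ge2$ and $k\ge1$ there is a graph, with all targets equal to $k$, on which $\mathrm{OFF}\le26nk$ and every online algorithm has $\mathrm{ALG}\ge\frac16nk\ln\Lambda$, even if it knows $G$.*

For constant targets the best ratio is therefore $\Theta(\log\log n)$. The algorithm takes polynomial time per sample, but it stores samples, whereas WATER-LEVEL keeps only $n$ counters.

A WATER-LEVEL algorithm has a potential function of the remaining targets and the remaining time. It gives each sample to the neighbor that minimizes the resulting potential. One may hope to reach the bound of Theorem 1 with a better potential. To rule this out we consider a larger class.

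An algorithm is *order-based* if, before each sample, it chooses an order on $A$, and then gives the sample to its first neighbor in that order. The order may depend in any way on random bits and on the sequence of earlier recipients. The algorithm may know $G$ up to a renaming of the advertisers. This covers every WATER-LEVEL algorithm that has no further knowledge of $G$ and breaks ties by an order chosen before the sample is seen.

**THEOREM 2.** *Let $n$ be sufficiently large and let all targets equal $k$.*

*(a) For every order-based algorithm there is a graph with $\mathrm{OFF}=O(n(k+\ln\ln n))$ and $\mathrm{ALG}\ge(\frac14-o(1))\,n\ln n$.*

*(b) There is a WATER-LEVEL algorithm, with a possibly random potential chosen knowing only $n$ and $k$, whose ratio on every graph is $O\big(1+\frac{\ln n}{k+\ln\ln n}\big)$.*

The two parts match. Thus the ratio $O(\Lambda)$ is optimal over all potentials when $k\ge\ln\ln n$. For constant $k$, a better potential saves a factor $\Theta(\log\log n)$ and no more.

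The second result of [3] is a compact representation of a fractional matching, to be recomputed periodically and used to serve impressions at random. We call a fractional matching $\{x_{ai}\}$ a *plan*. It gives sample $i$ to advertiser $a$ with probability $x_{ai}$, using fresh randomness each time. An *$r$-plan algorithm* knows $G$ and follows at most $r$ plans in succession. It may use the entire past to decide when to switch and what the next plan is.

**THEOREM 3.** *For every $r\ge1$ there is an $r$-plan algorithm with ratio $O(1+r(\Lambda^{1/r}-1))$ for all graphs and targets. On the graph of Theorem 1(b), every $r$-plan algorithm has ratio $\Omega(1+r(\Lambda^{1/r}-1))$.*

For constant targets, one plan loses a factor $\Theta(\log n)$ and two plans lose $\Theta(\sqrt{\log n})$. With $O(\log\log n)$ plans one reaches the optimal online ratio.

### Related work

Motwani, Panigrahy and Xu [11] analyze WATER-LEVEL for equal sizes, and Charles et al. [3] treat unequal sizes. Devanur et al. [4] extend the method to general resource allocation. Hajiaghayi et al. [7] study online max-min allocation in random order. They obtain a $(1-\epsilon)$-approximation when the optimum is $\Omega(\log n/\epsilon^2)$, and show that a logarithmic optimum is necessary for such a guarantee. These results are near-optimal for every advertiser once the targets are at least logarithmic. Theorem 1 determines the ratio below that range.

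Online stochastic matching, as in Feldman et al. [6] and Dütting, Feldman and Molina [5], measures the expected size of the matching at a fixed horizon. That objective is insensitive to the last few unserved advertisers, who determine ours. Xu and Tang [13] study the completion time of a coupon collector who chooses from a uniformly random set of fixed size.

The closest result in form is due to Bansal et al. [2]. They give an $O(\log\log n)$-competitive algorithm for minimizing the *maximum* load when each arrival has two choices and comes from a *known* distribution. This matches the lower bound of Azar et al. [1]. They also show that greedy can lose a nearly logarithmic factor. Our problem is a covering problem, the sets of choices are arbitrary, and Theorem 1(a) needs no knowledge of the distribution.

We borrow several techniques. Re-solving on the samples seen so far, with an analysis that runs backwards in time, is due to Kesselheim et al. [9]. Lemma 6 uses Talagrand's induction method and is modeled on his inequality for control by several points [12]. The graph of Section 3.1 uses a dyadic variant of Luby's soliton distribution [10]. For small targets, the algorithm of Theorem 2(b) is RANKING, due to Karp, Vazirani and Vazirani [8].

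## 2. COMPLETION PROBLEM: ALGORITHM

Once most advertisers have finished, their impressions can be redirected to the rest. Our algorithm works in phases, and in each phase it doubles the minimum amount that it tries to give an unfinished advertiser. The *demand* of $a$ in phase $j$ is

$$d^j_a=\max\{k_a,\,2^j\kappa\}.$$

Let $R_j$ be the set of advertisers whose targets are unmet at the start of phase $j$. A *$j$-assignment* of a list of samples gives exactly $d^j_a$ adjacent samples to each $a\in R_j$ and leaves the other samples unused.

**DOUBLING algorithm with parameter $m$**

- Run phases $j=0,1,\dots,J$, where $J=\lceil\log_2\Lambda\rceil$. Each phase has 16 blocks of $60m$ samples.
- In each block, store the first $30m$ samples without assigning them.
- When sample $t$ of the block arrives, for $30m<t\le60m$:
  - Shuffle the first $t$ samples of the block uniformly at random.
  - Search the shuffled list for a $j$-assignment, using a deterministic max-flow algorithm.
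  - If one is found and it uses sample $t$, give sample $t$ to the advertiser it specifies.

The algorithm draws $960(J+1)m$ samples. We have not optimized any constants.

**THEOREM 4.** *If $m\ge\mathrm{OFF}$, then DOUBLING meets all targets with probability at least $1/2$.*

Theorem 1(a) follows by running DOUBLING with $m=1,2,4,\dots$, each run ignoring the deliveries of the earlier ones. The first run with $m\ge\mathrm{OFF}$ ends within $3840(J+1)\,\mathrm{OFF}$ samples.

## 3. COMPLETION PROBLEM: ANALYSIS

For $S\subseteq A$, let $\Gamma(S)$ be its neighborhood and let $q(S)=|\Gamma(S)|/|I|$. Write $k(S)=\sum_{a\in S}k_a$, and similarly $d^j(S)$. Fix $m\ge\mathrm{OFF}$ and put $\mu(S)=m\,q(S)$.

We use the following tail bound. Let $X$ be a sum of $0/1$ variables. Suppose that, when they are revealed in some fixed order, their conditional means are at least certain fixed nonnegative numbers with sum $p$. Then $\mathbf E[e^{-X}]\le e^{-(1-1/e)p}$, and hence

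$$\mathbf{Pr}[X\le x]\le\exp(x-0.63\,p).\tag{1}$$

### What offline success implies

The doubled demands may violate Hall's condition on some sets. The next lemma says that sets with a small neighborhood are few. This will let us show that all of them are broken up before they cause trouble.

**LEMMA 5.** *(a) $\mu(S)\ge k(S)/2$ for all $S\subseteq A$.*

*(b) $\sum_{S\ne\emptyset}e^{-c\mu(S)}\le2e^{2-c/2}$ for all $c\ge4$. In particular, the sum is below $0.04$ for $c=12$ and below $0.005$ for $c=16$.*

PROOF. Let $F\subseteq I^m$ be the set of lists that can meet all targets, so $\mathbf{Pr}[F]\ge1/2$. Every list in $F$ has at least $k(S)$ entries in $\Gamma(S)$. Part (a) follows from Markov's inequality.

For (b), let $X,Y$ be independent and uniform in $I^m$. Let $U$ be the set of advertisers adjacent to no entry of $X$ or $Y$. Every $z\in F$ has at least $|U|$ positions $t$ with $z_t\in\Gamma(U)$, and at these positions $z_t\notin\{X_t,Y_t\}$. Lemma 6 below therefore gives

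$$\sum_{S\subseteq A}(1-q(S))^{2m}=\mathbf E\big[2^{|U|}\big]\le2.$$

The empty set contributes 1. If $q(S)\le1/2$, then $e^{-4\mu(S)}\le(1-q(S))^{2m}$. The sets with $q(S)>1/2$ contribute at most $2^ne^{-2m}\le1$ to $\sum_Se^{-4\mu(S)}$, because $m\ge n$. This proves the case $c=4$. The general case follows because $\mu(S)\ge1/2$ for nonempty $S$. □

**LEMMA 6.** *Let $F\subseteq I^m$ be nonempty, and let $X,Y$ be independent and uniform in $I^m$. Put*

$$D_F=\min_{z\in F}\big|\{t:z_t\notin\{X_t,Y_t\}\}\big|.$$

*Then $\mathbf E[2^{D_F}]\le1/\mathbf{Pr}[F]$.*

PROOF. We use induction on $m$. The case $m=0$ is trivial. For $i\in I$, let $F_i=\{z\in I^{m-1}:(z,i)\in F\}$ and $\alpha_i=\mathbf{Pr}[F_i]$. Let $\alpha=\alpha_{i^*}$ be the largest of these numbers, and let $\beta_i=\max\{\alpha_i,\alpha/2\}$.

Condition on $X_m=i$ and $Y_m=i'$. Then $D_F$ is at most each of $D_{F_i}$, $D_{F_{i'}}$ and $1+D_{F_{i^*}}$. These are computed on the first $m-1$ coordinates, with $D_\emptyset=\infty$. By induction, the conditional expectation of $2^{D_F}$ is at most $1/\max\{\beta_i,\beta_{i'}\}$. Also, $\mathbf{Pr}[F]$ is at most the average of the $\beta_i$. So it suffices to show that

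$$\mathbf E\left[\frac{\beta_{i''}}{\max\{\beta_i,\beta_{i'}\}}\right]\le1$$

for independent uniform $i,i',i''$.

Condition on the three values in sorted order, $b_1\le b_2\le b_3$, and put $\rho=b_2/b_3\in[\frac12,1]$. By symmetry the conditional expectation is

$$\frac13\left(\frac{b_1}{b_3}+\frac{b_2}{b_3}+\frac{b_3}{b_2}\right)\le\frac13\left(2\rho+\frac1\rho\right)\le1.$$

The last step is the inequality $(2\rho-1)(\rho-1)\le0$. □

### Survival of a set

Call a block of phase $j$ *bad* if its first $30m$ samples have no $j$-assignment.

**LEMMA 7.** *Condition on the history before phase $j$, and let $\emptyset\ne S\subseteq R_j$. The probability that phase $j$ has no bad block and $S\subseteq R_{j+1}$ is at most $e^{-4d^j(S)}$.*

PROOF. Write $d=d^j(S)$. If $d>30m$, then every block is bad, so assume $d\le30m$. Fix a block. For $30m<t\le60m$, let $W_t=1$ if the first $t$ samples have no $j$-assignment, or if sample $t$ is given to a member of $S$. Otherwise let $W_t=0$.

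Condition on the multiset of the first $t$ samples, and on all later samples and decisions in the block. This determines $W_{t'}$ for every $t'>t$. The order of the first $t$ samples is still uniform, because each later decision uses a fresh shuffle. So the position of sample $t$ in the list shuffled at step $t$ is uniform and independent of that list.

If a $j$-assignment exists, the one found gives exactly $d$ positions to $S$. Otherwise $W_t=1$. In both cases the conditional mean of $W_t$ is at least $d/t\ge d/(60m)$.

Reveal the variables block by block, and backwards within each block. Their sum over the phase satisfies (1) with $p=8d$. On the event in the lemma, this sum counts the samples given to $S$ in the phase, so it is at most $k(S)\le d$. The probability of this is at most $e^{d-5.04d}$. □

### Absence of bad blocks

PROOF OF THEOREM 4. Suppose that the first bad block lies in phase $j$. By Hall's theorem there is a nonempty $S\subseteq R_j$ that is adjacent to fewer than $d^j(S)$ of the block's first $30m$ samples. For a given block and a given $S$, conditioned on the earlier phases, (1) bounds the probability of this shortage by

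$$\exp\big(d^j(S)-18\mu(S)\big).\tag{2}$$

For $j=0$, this is at most $e^{-16\mu(S)}$ by Lemma 5(a).

For $j\ge1$, it must also happen that phase $j-1$ has no bad block and $S\subseteq R_j$. By Lemma 7 this has probability at most $e^{-4d^{j-1}(S)}\le e^{-2d^j(S)}$. The product with (2) is at most $e^{-2^j}e^{-16\mu(S)}$.

We sum over blocks, phases and sets and apply Lemma 5(b). A bad block occurs with probability at most

$$16\Big(1+\sum_{j\ge1}e^{-2^j}\Big)\sum_{S\ne\emptyset}e^{-16\mu(S)}<0.16.$$

Finally, $d^J_a\ge\Lambda\kappa\ge\ln n$ for every $a$. By Lemma 7 for singletons, the probability that no block is bad and some advertiser ends unfinished is at most $n\cdot n^{-4}\le1/8$. The total failure probability is below $1/2$. □

### 3.1 Completion Problem: Lower Bound

Let all targets equal $k$. We describe the graph by the neighborhood of a random impression. First choose a level $\ell\in\{0,\dots,\lfloor\log_2n\rfloor\}$, with weight $k$ for level 0 and weight $2^{-\ell}$ for each level $\ell\ge1$. Then draw $2^\ell$ advertisers independently and uniformly, and let these be the neighbors. All probabilities are rational, so a finite set $I$ realizes this distribution.

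By symmetry, $q(S)$ depends only on $s=|S|$, and we denote it by $q_s$. Put $u(s)=k+\ln(n/s)$.

**LEMMA 8.** *For $1\le s\le n$,*

$$\frac{s\,u(s)}{4nk}\le q_s\le\frac{3s\,u(s)}{nk}.$$

PROOF. Let $x=s/n$ and $h=\lfloor\log_2(1/x)\rfloor$. A sample of level $\ell$ is adjacent to $S$ with probability $1-(1-x)^{2^\ell}$. Multiply these probabilities by the weights. Level 0 contributes $kx$. Each of the levels $1,\dots,h$ contributes between $x/2$ and $x$. The remaining levels contribute at most $2^{-h}\le2x$ in total.

The total weight lies in $[k,2k]$. The lemma now follows from $k+h/2\ge u(s)/2$ and $k+h+2\le3u(s)$. □

PROOF OF THEOREM 1(b). We have $\binom ns\le e^{su(s)}$ and $ks\le su(s)$. By Hall's theorem, (1) and Lemma 8, the probability that $26nk$ samples cannot meet the targets is at most

$$\sum_{s=1}^n\binom ns e^{ks-4su(s)}\le\sum_{s\ge1}e^{-2s}<\frac12.$$

Hence $\mathrm{OFF}\le26nk$.

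Now fix an online algorithm. Call an advertiser *empty* if it has received nothing, and let $Z_t$ be the number of empty advertisers after $t$ samples. When $Z_t=s\ge1$, the next step lowers it by one with probability at most $q_s$, and otherwise leaves it unchanged.

Put $\Psi(s)=\sum_{s'=s+1}^n1/q_{s'}$. Each step raises $\Psi(Z_t)$ by at most 1 in expectation, so $\mathbf{Pr}[Z_t=0]\le t/\Psi(0)$. The function $su(s)$ is nondecreasing on $[1,n]$, and therefore

$$\mathrm{ALG}\ge\frac{\Psi(0)}2\ge\frac{nk}6\int_1^n\frac{ds}{s\,(k+\ln(n/s))}=\frac{nk}6\ln\Lambda.\qquad\square$$

## 4. WATER-LEVEL ALGORITHMS

We first give a graph on which every order-based algorithm is slow (Section 4.1), and then give potentials that meet this bound (Section 4.2). In this section all targets equal $k$, and asymptotic notation refers to $n\to\infty$, uniformly in $k$.

### 4.1 A Graph That Defeats Every Potential

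Let $K=\lceil\ln^6n\rceil$ and $h=\lfloor\ln n/(2\ln K)\rfloor$. Take nested sets $V=V_0\supset V_1\supset\dots\supset V_h$ of sizes $n_j=\lceil n/K^j\rceil\ge\sqrt n$. The *classes* are $C_j=V_j\setminus V_{j+1}$ for $j<h$, and $C_h=V_h$. Note that $|C_j|=(1-o(1))n_j$.

The advertisers are the vertices of $V$. Each vertex $v$ *owns* one impression.

- If $v\in C_j$ with $j<h$, the impression is adjacent to $v$ and to all of $C_0\cup\dots\cup C_{j-1}$.
- If $v\in C_h$, the impression is adjacent to all of $V$.

Offline, each class can make up the few shortages in the class before it. An order-based algorithm cannot tell the classes apart quickly, so the unserved vertices of earlier classes keep intercepting the samples of later ones.

**LEMMA 9.** *For large $n$, this graph has $\mathrm{OFF}\le\lceil4n(k+\ln K)\rceil$.*

PROOF. Draw this many samples, and call a vertex *short* if it owns fewer than $k$ of them. By (1), a vertex is short with probability at most $K^{-2}$. For $j<h$, Markov's inequality shows that $C_j$ has more than $|C_{j+1}|$ short vertices with probability $O(1/K)$. For $j\le h$, Chebyshev's inequality shows that $C_j$ owns fewer than $2k|C_j|$ samples with probability $O(n^{-1/2})$. With probability $1-o(1)$ none of these events occurs.

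In that case, let each vertex outside $C_h$ keep up to $k$ of its own samples. Serve $C_h$ with $k|C_h|$ of the samples that it owns. Each class $C_{j+1}$ then has at least $k|C_{j+1}|$ samples left. They are adjacent to all of $C_j$, and they suffice for its short vertices. □

PROOF OF THEOREM 2(a). Name the advertisers by a uniformly random bijection $\sigma:V\to A$. Consider phases $j=0,\dots,h-1$, each of $L=\lfloor\frac n2\ln K\rfloor$ samples. Then $hL=(\frac14-o(1))n\ln n$. We show that, with probability $1-o(1)$, a fixed vertex $v^*\in C_h$ receives none of these samples. By averaging, the same holds for some fixed $\sigma$. Together with Lemma 9 this proves the claim.

*The owners.* Let $Y_j$ be the set of vertices of $C_j$ that own no sample of phase $j$. Let $s_j$ be the number of samples of phase $j$ that are owned by $V_{j+1}$. Then

$$\mathbf E|Y_j|=(1+o(1))\frac{n_j}{\sqrt K},\qquad \mathbf E\,s_j=\Big(\frac12+o(1)\Big)\frac{n_j\ln K}K.$$

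Both means exceed $n^{1/3}$. Both variances are at most the corresponding means, since the underlying indicators have nonpositive covariances. So with probability $1-o(1)$, for all $j<h$,

$$Y_j\neq\emptyset\quad\text{and}\quad s_j\le\eta|Y_j|,\qquad\text{where }\eta=\frac{2\ln K}{\sqrt K}\le\frac14.$$

Fix a sequence of owners with this property, and fix the random bits of the algorithm. Only $\sigma$ remains random.

*Exposing the names.* We simulate the algorithm while exposing pairs $(v,\sigma(v))$ one at a time. At every point, $\sigma$ is a uniform bijection between the unexposed vertices and the unexposed names.

At the start of phase $j$, we *abandon* the simulation if more than $|Y_j|/4$ vertices of $Y_j$ are exposed. Otherwise we expose every vertex outside $V_{j+1}\cup Y_j$. We then handle each sample of the phase as follows.

- If its owner is outside $V_{j+1}$, then the owner is also outside $Y_j$. All the neighbors of the sample are already exposed.
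- If its owner is in $V_{j+1}$, then the sample is adjacent to all of $Y_j$. We perform a *scan*: we expose the unexposed names in the algorithm's current order, and stop as soon as one of them belongs to a vertex of $Y_j$.

A scan exposes exactly one vertex of $Y_j$, and the phase has $s_j\le|Y_j|/4$ scans. So at least $|Y_j|/2$ vertices of $Y_j$ are unexposed before each scan, and every scan stops as described.

After a scan, the exposed names include an initial segment of the order that contains a neighbor of the sample. So in both cases the recipient is an exposed vertex, and it is determined by the exposed information. Since the algorithm is order-based, its next order is determined as well, and the simulation can continue.

*Few vertices are exposed early.* A scan in phase $j$ exposes a given unexposed $v\in V_{j+1}$ only if the name of $v$ precedes the names of all unexposed vertices of $Y_j$. This has conditional probability at most $2/|Y_j|$. So phase $j$ exposes $v$ with probability at most $2\eta$.

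It follows that, for every $j\le h$, a given vertex of $V_j$ is exposed during phases $0,\dots,j-1$ with probability at most $2\eta h$. Since $Y_j\subseteq V_j$, Markov's inequality bounds the probability of abandoning at phase $j$ by $8\eta h$. Hence the probability that we ever abandon the simulation or expose $v^*$ is at most

$$8\eta h^2+2\eta h=O(1/\ln n).$$

A vertex that is never exposed receives no sample. □

### 4.2 Potentials That Meet the Bound

For unit targets, RANKING fixes one uniformly random order and gives each sample to its first unserved neighbor.

**LEMMA 10.** *For unit targets, RANKING has ratio $O(\ln n/\ln\ln n)$ on every graph.*

PROOF. Let $m=\mathrm{OFF}$, and set

$$\lambda=\frac{\ln\ln n}{24},\qquad \delta=\lceil2m/\lambda\rceil,\qquad H=2\delta\sqrt{\ln n}.$$

Since $m\ge n$, we have $\delta=O(m/\lambda)$. Generate the order by sorting independent uniform numbers $\theta_a\in[0,H]$ increasingly.

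Call a nonempty set $S$ *narrow* if its numbers lie in some interval of length $\delta$. A given $S$ is narrow with probability at most

$$|S|(\delta/H)^{|S|-1}\le(2\delta/H)^{|S|-1}=e^{-12\lambda(|S|-1)}.$$

If $\mu(S)<\lambda(|S|-1)$, this is at most $e^{-12\mu(S)}$. By Lemma 5(b), with probability at least $0.96$,

$$\mu(S)\ge\lambda(|S|-1)\quad\text{for every narrow }S.\tag{3}$$

Fix numbers $\theta_a$ for which (3) holds.

Let $T_a$ be the step at which $a$ is served; it is finite almost surely. For an integer $i\ge0$, let $N_i$ be the expected number of advertisers with $T_a>\theta_a+i\delta$. Fix $i$, and for each step $t$ define

$$Q(t)=\{a:\theta_a+i\delta<t\le T_a\},$$
$$P(t)=\{a:\theta_a+i\delta<t\le\theta_a+(i+1)\delta<T_a\}.$$

The set $Q(t)$ is determined before sample $t$ is drawn, and it is an initial segment of the unserved advertisers. So sample $t$ serves a member of $Q(t)$ exactly when it is adjacent to $Q(t)$. Hence

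$$N_i=\sum_t\mathbf E[q(Q(t))].$$

The set $P(t)$ is contained in $Q(t)$ and is either empty or narrow. It is nonempty for at most $H+\delta$ values of $t$. Each advertiser with $T_a>\theta_a+(i+1)\delta$ lies in $P(t)$ for exactly $\delta$ values of $t$. By (3),

$$N_i\ge\frac\lambda m\,(\delta N_{i+1}-H-\delta).$$

Since $\lambda\delta\ge2m$, this gives $N_{i+1}\le N_i/2+2\sqrt{\ln n}+1$. As $N_0\le n$, we get $N_i\le4\sqrt{\ln n}+3$ for $i=\lceil\log_2n\rceil$. This bounds the expected number of advertisers still unserved after $\lceil H\rceil+i\delta=O(m\ln n/\ln\ln n)$ samples.

When the unserved set is $R$, the next sample serves someone with probability $q(R)\ge|R|/(2m)$, by Lemma 5(a). So $\mathbf E|R|$ shrinks by a factor $1-1/(2m)$ in each step, and another $O(m\ln\ln n)$ samples bring it below $1/4$. The overall failure probability is at most $0.04+0.25$. □

PROOF OF THEOREM 2(b). Suppose first that $k\le\ln\ln n$. Split each advertiser into $k$ copies with unit targets, which does not change OFF, and run RANKING on the copies. By Lemma 10 the ratio is $O(\ln n/\ln\ln n)$.

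This is a WATER-LEVEL algorithm. The copies of one advertiser are served in rank order, so the remaining targets determine which copies are unserved. The algorithm minimizes the sum of $2^{-\mathrm{rank}}$ over the unserved copies.

If $k>\ln\ln n$, we use the argument of [3]. Let $m=\mathrm{OFF}$, and take the potential $f=\sum_ae^{y_a}$, where $y_a$ is $k$ minus the number of samples that $a$ has received. By Lemma 5(a) and the fractional form of Hall's theorem, some plan gives each advertiser a sample with probability at least $p=k/(2m)$. One step of that plan multiplies $f$ by at most $1-0.63p$ in expectation, and the WATER-LEVEL step does at least as well.

Initially $f=ne^k$, so $\mathbf E f\le1$ after $O((k+\ln n)/p)=O(m\Lambda)$ steps. An unmet target forces $f\ge e$, so the failure probability is at most $1/e$. In this range of $k$ we have $\Lambda=O\big(1+\frac{\ln n}{k+\ln\ln n}\big)$. □

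## 5. REPLANNING PROBLEM

We now prove Theorem 3. The upper bound follows DOUBLING, with a larger growth factor (Section 5.1). The lower bound returns to the graph of Section 3.1 (Section 5.2).

### 5.1 Choice of Plans

**LEMMA 11.** *There is an $r$-plan algorithm with ratio at most $23r\lceil\Lambda^{1/r}\rceil$.*

PROOF. Let $m=\mathrm{OFF}$ and $g=\lceil\Lambda^{1/r}\rceil\ge2$, and redefine $d^j_a=\max\{k_a,g^j\kappa\}$. The algorithm has periods $j=0,\dots,r-1$, each of $23gm$ samples. Let $R_j$ be the unfinished set at the start of period $j$.

If some $S\subseteq R_j$ has $d^j(S)>2\mu(S)$, the algorithm aborts. Otherwise, by the fractional form of Hall's theorem, some plan gives each $a\in R_j$ a sample with probability at least $d^j_a/(2m)$. The algorithm follows this plan during period $j$.

If period $j$ is run and $S\subseteq R_j$, then by (1) the conditional probability that $S\subseteq R_{j+1}$ is at most

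$$\exp\big(k(S)-7g\,d^j(S)\big)\le\exp\big(-6d^{j+1}(S)\big).\tag{4}$$

For nonempty $S$, let $j(S)$ be the least $j$ with $d^j(S)>2\mu(S)$. By Lemma 5(a), $j(S)\ge1$. If $S$ causes an abort, then period $j(S)-1$ was run and $S\subseteq R_{j(S)}$. By (4) this has probability at most $e^{-12\mu(S)}$. By Lemma 5(b), the algorithm aborts with probability below $0.04$.

We also have $d^r_a\ge\ln n$. By (4) for singletons, the probability that the last period is run and leaves someone unfinished is at most $n^{-5}$. □

If $r\le\ln\Lambda$, then $\Lambda^{1/r}\ge e$, and Lemma 11 gives the upper bound of Theorem 3. If $r>\ln\Lambda$, we use only $\lceil\ln\Lambda\rceil$ plans. This gives ratio $O(1+\ln\Lambda)$, which suffices because $\ln\Lambda\le r(\Lambda^{1/r}-1)$.

### 5.2 No Better Choice Exists

The next lemma, together with $\mathrm{OFF}\le26nk$ and $\mathrm{ALG}\ge\mathrm{OFF}$, completes the proof of Theorem 3.

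**LEMMA 12.** *On the graph of Section 3.1, every $r$-plan algorithm has $\mathrm{ALG}\ge\frac1{90}\,nk\,r(\Lambda^{1/r}-1)$.*

PROOF. Let $g=\Lambda^{1/r}$. If $g<60$, then $r(g-1)\le15\ln\Lambda$, and Theorem 1(b) applies. So assume $g\ge60$. Then $\ln n\ge59$ and $r\le\Lambda\le1+\ln n$.

We may give each plan its own infinite sequence of independent samples and coins, of which the algorithm uses a prefix. Suppose that a plan is chosen when $s\ge1$ advertisers are empty, and write $u=u(s)$. Call an integer $\tau\ge0$ *admissible* if $u\cdot(3+12\tau)\le k\Lambda/2$. There are at most $\Lambda$ admissible values.

The plan gives a sample to one of these $s$ advertisers with probability at most $q_s$. By Lemma 8, at least $s/2$ of them each receive it with probability at most $6u/(nk)\le1/2$.

Let $\tau$ be admissible. Let $X$ count how many of the $s$ advertisers would still be empty after $\tau nk$ samples under this plan. Using $s=ne^{k-u}$ and $u\ge1$, we get

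$$\frac{\mathbf EX}2\ge\frac s4e^{-12u\tau}\ge ne^{k-u\cdot(3+12\tau)}\ge\sqrt n.$$

The indicators in $X$ have nonpositive covariances, so $\mathbf{Pr}[X<\mathbf EX/2]\le2/\sqrt n$. We take a union bound over the at most $r$ plans and their admissible values. With probability at least $1-2r\Lambda/\sqrt n>1/2$, all of them satisfy

$$X\ge\sqrt n\quad\text{and}\quad u(X)\le u\cdot(3+12\tau).\tag{5}$$

Assume this event, and stop the algorithm after $\lfloor nkrg/48\rfloor$ samples. Suppose that its $j$th plan was used for $t_jnk$ samples, with $t_j=0$ for unused plans. By the inequality of arithmetic and geometric means,

$$\prod_{j=1}^r(15+12t_j)\le\Big(15+\frac g4\Big)^r\le\Big(\frac g2\Big)^r\le\frac\Lambda2.$$

We claim that after $j$ plans the number $s$ of empty advertisers satisfies $s\ge\sqrt n$ and $u(s)\le k\prod_{i\le j}(15+12t_i)$. This holds for $j=0$. If it holds for some $j<r$, then $\tau=\lceil t_{j+1}\rceil$ is admissible for the next plan, and (5) gives the claim for $j+1$. So some advertiser is still empty when we stop, and $\mathrm{ALG}\ge nkrg/48$. □

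## 6. CONCLUDING REMARKS

Our lower bounds concern meeting the targets, which is the guarantee on which the existence test of [3] rests. They are not lower bounds for deciding existence by other means.

The main question left open is about space. For unit targets, RANKING uses $O(n)$ words and has worst-case ratio $\Theta(\log n/\log\log n)$. DOUBLING has ratio $O(\log\log n)$, but it stores a block of samples. Can the optimal ratio be reached on an unknown graph in nearly linear space? By Theorem 2, such an algorithm would have to use more information about a sample than its first neighbor in a chosen order.
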